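\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\brho}{\boldsymbol{\rho}}

\begin{document}

\title{Comparing Horizons for Payoff Control in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated game, a player or an alliance can enforce linear relations on payoffs whatever the others do. Which relations are available depends on the horizon, that is, on the sequence of continuation probabilities. We ask when a new horizon preserves, in every finite game, every set of relations that can be enforced together under an old one. Actions are observed and memory is unrestricted. For horizons of finite expected length we give two exact answers. For a single ruler, the condition is that the new horizon arises by moving the old rounds to random, strictly increasing dates. Two simultaneous relations suffice to detect this order, but one does not: matching the $T$-round game takes expected length $T$ for pairs of relations, whereas for single relations the infimum is asymptotic to $\sqrt{T/2}$. For alliances whose members randomize independently, the condition is that the new rounds form a forest whose generations copy the old rounds, and no bounded number of relations detects the order. In both orders, the horizons of infinite expected length are equivalent and lie strictly above all others.
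\end{abstract}

\section{INTRODUCTION}

Repetition lets a player answer today's actions tomorrow. Press and Dyson \cite{PD} showed that this gives a surprising amount of control: in the repeated prisoner's dilemma, one player can impose a linear equation on the two payoffs. Such zero-determinant strategies were later derived by telescoping arguments \cite{Akin,MH} and extended to multiplayer games and alliances \cite{Hilbe}.

This control depends on how the game ends. For a constant continuation probability $\delta$, the least $\delta$ that supports a given zero-determinant relation has been computed in social dilemmas \cite{IM,GC}. Dimou and McAvoy \cite{DM} characterized the single relations that one player can enforce with arbitrary memory, and found the least $\delta$ for each. Kangas \cite{Kangas} treats a different model, in which the opponent decides when to stop.

Tan, Su, Wu and Wang \cite{Tan} let the continuation probability $c(t)$ vary with the round. We call such a sequence a \emph{horizon}. To each strategy of a player or an alliance they attached a \emph{ruling space}, which collects all linear relations that it enforces. They found ruling vectors for Markov strategies when $c$ is constant or the expected length is infinite. They also sketched a proof that, in two-player two-action games, no other horizon gives every strict Markov strategy a ruling vector.

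Once $c$ varies with time, there is no obvious scale on which to state a threshold. This raises a question about the horizons themselves: \emph{when does one horizon allow at least as much control as another in every game?} The natural guesses fail. A larger expected length is not enough, and neither is a continuation probability that is at least as large in every round (Example~\ref{ex:longer}).

The question is modelled on Blackwell's comparison of experiments \cite{B53}. Discount sequences have been compared in one-person problems \cite{QS,Whit}. For repeated games with a constant discount factor, two devices carry equilibria over to more patient players: convexifying the continuation payoffs \cite{APS}, and interleaving several copies of the game \cite{Ellison}. Our sufficient conditions extend these two ideas. The main work is to prove that they are also necessary.

In this paper we answer the question for finite games with observed actions and unrestricted memory. Suppose that both horizons have finite expected length. For a single ruler, $c'$ allows at least as much control as $c$ exactly when it is a \emph{stretching} of $c$, and it is enough to test which payoff pairs can be pinned in two-player games (Theorem~\ref{thm:single}). If $c$ is nonincreasing, this reduces to one explicit inequality per round (Theorem~\ref{thm:explicit}). Testing one relation at a time gives a different order, and we measure the gap exactly for games of fixed length (Theorem~\ref{thm:sqrt}). For alliances that randomize independently, $c'$ must instead be a \emph{branching} of $c$ (Theorem~\ref{thm:alliance}).

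Section~\ref{sec:pre} sets up the model. Section~\ref{sec:single} treats a single ruler. Section~\ref{sec:alliance} treats alliances, and then horizons of infinite expected length. Section~\ref{sec:disc} concludes.

\section{PRELIMINARIES}\label{sec:pre}

This section recalls the model of \cite{Tan} and defines the orders that we study.

\subsection{Horizons}

A base game has finitely many players and actions. After round $t$, play continues with probability $c(t)$. Round $t$ is therefore reached with probability $p(t)=c(1)\cdots c(t-1)$, where $p(1)=1$. We identify horizons that have the same $p$. The expected length and the maximal length are
\[
\mu=\sum_{t\ge1}p(t),\qquad \ell=\sup\{t:p(t)>0\}.
\]
If $\ell$ is finite, then $c(\ell)=0$. When $\mu<\infty$, we define the \emph{weights} and their tails by
\[
w_t=p(t)/\mu,\qquad W_t=\sum_{i\ge t}w_i .
\]
The weights are nonincreasing, $w_1=1/\mu$, and $w_{t+1}=c(t)w_t$. Primes mark the same objects for a second horizon $c'$.

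We write $F_T$ for the horizon with exactly $T$ rounds, and $G_\delta$ for the horizon $c\equiv\delta$, where $0\le\delta<1$.

\subsection{Ruling spaces}

The players are divided into \emph{rulers}, with joint action set $X$, and \emph{outsiders}, with joint action set $Y$. A strategy maps each history of action profiles to a mixed action. Given the history, all players randomize independently. In particular, an alliance of rulers plays a product distribution on $X$. The profile in round $t$ is $(x_t,y_t)$. For $\rho\in\mathbb R^{X\times Y}$ and a distribution $\xi$ on $X$, put $\rho(\xi,y)=\sum_x\xi(x)\rho(x,y)$.

\begin{definition}[Ruling space \cite{Tan}]
Let $s$ be the strategy profile of the rulers. A vector $\rho\in\mathbb R^{X\times Y}$ is a \emph{ruling vector} of $s$ if, for all strategies of the outsiders,
\[
\lim_{n\to\infty}\frac{\sum_{t\le n}p(t)\,\E\rho(x_t,y_t)}{\sum_{t\le n}p(t)}=0 .
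\]
The ruling vectors form the \emph{ruling space} $R_c(s)$. We say that $s$ \emph{pins} a vector $u$ at $z$ if $u-z\mathbf 1\in R_c(s)$.
\end{definition}

For $\mu<\infty$ the condition reads $\sum_tw_t\,\E\rho(x_t,y_t)=0$. Any finite list of vectors can be turned into payoff vectors by adding players who have a single action. So a statement about ruling vectors in all games is a statement about linear payoff relations in all games.

We may treat the outsiders as one player with action set $Y$. By Kuhn's theorem, a strategy of that player is equivalent to a mixture of pure strategies. Each of these is a profile of pure strategies of the individual outsiders. By dominated convergence, the ruling space is unchanged.

\begin{definition}[Control orders]
We write $c\preceq c'$ if, in every base game and for every strategy $s$ of a single ruler, she has a strategy $s'$ with
\[
R_c(s)\subseteq R_{c'}(s').
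\]
We write $c\preceq_d c'$ if we only require that any $d$ vectors of $R_c(s)$ lie in some $R_{c'}(s')$, where $s'$ may depend on these vectors. The relations $\preceq^A$ and $\preceq^A_d$ are defined in the same way for alliances of any size, including size one.
\end{definition}

A single ruler only needs to react to the outsiders' actions. The next lemma records this; compare \cite[Lemma 1]{DM} for constant $c$.

\begin{lemma}[Reduction to sequences]\label{lem:seq}
Let $\mu<\infty$. A set $R$ of vectors lies in a ruling space of a single ruler if and only if there are mixed actions $\xi(y_1,\dots,y_{t-1})$, $t\ge1$, such that
\begin{equation}\label{eq:seq}
\sum_t w_t\,\rho\big(\xi(y_1,\dots,y_{t-1}),y_t\big)=0
\end{equation}
for all $\rho\in R$ and all sequences $(y_t)$ in $Y$.
\end{lemma}

\begin{proof}
Given a strategy, let $\xi(y_1,\dots,y_{t-1})$ be the law of $x_t$ when the outsiders follow the fixed sequence $(y_t)$. Conversely, given $\xi$, let the ruler play $\xi(y_1,\dots,y_{t-1})$ in round $t$. Since $x_t$ and $y_t$ are independent given the history, $\sum_tw_t\E\rho(x_t,y_t)$ is the expectation of the left side of Eq.~\eqref{eq:seq}.
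\end{proof}

\section{COMPARISON FOR A SINGLE RULER}\label{sec:single}

In this section all horizons have finite expected length. We first define stretchings and show that they describe $\preceq$. We then give an explicit test and two examples. The section ends by showing that one relation cannot replace two.

\begin{definition}[Stretching]
A \emph{schedule} for $c$ is a strictly increasing sequence $\sigma=(\sigma_t)_{t\le\ell}$ of positive integers. The horizon $c'$ is a \emph{stretching} of $c$ if there is a random schedule such that
\begin{equation}\label{eq:stretch}
w'_r=\sum_{t\le\ell}w_t\,\Prob(\sigma_t=r)\qquad\text{for all }r\ge1 .
\end{equation}
\end{definition}

Old round $t$ is moved to date $\sigma_t$ and takes its weight with it. A schedule never shrinks distances, so this is a randomized lattice version of the dispersive order \cite{SS}. Other discrete versions of that order are studied in \cite{EK}.

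\begin{theorem}[Comparison theorem for a single ruler]\label{thm:single}
For horizons $c,c'$ of finite expected length, the following are equivalent:
\begin{itemize}
\item[(a)] $c\preceq c'$;
\item[(b)] $c\preceq_2c'$, that is, in every two-player game, every payoff pair that player 1 can pin under $c$ she can also pin under $c'$;
\item[(c)] every eventually constant $f:\mathbb Z^+\to\mathbb R$ satisfies
\[
\sum_r w'_rf(r)\ \ge\ \inf_\sigma\sum_{t\le\ell}w_tf(\sigma_t),
\]
where the infimum is over schedules;
\item[(d)] $c'$ is a stretching of $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent
\emph{(d) implies (a).} Take $\xi$ from Lemma~\ref{lem:seq} for $R=R_c(s)$. For $r\le\ell'$ define
\[
\xi'(y_1,\dots,y_{r-1})=\frac1{w'_r}\sum_{t\le\ell}w_t\,\E\Big[\mathbf 1\{\sigma_t=r\}\,\xi(y_{\sigma_1},\dots,y_{\sigma_{t-1}})\Big].
\]
This uses only actions before round $r$, because $\sigma$ is strictly increasing. It is a mixed action by Eq.~\eqref{eq:stretch}. For every sequence $(y_r)$ and every $\rho\in R$,
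\[
\sum_rw'_r\,\rho\big(\xi'(y_1,\dots,y_{r-1}),y_r\big)
=\E\sum_{t\le\ell}w_t\,\rho\big(\xi(y_{\sigma_1},\dots,y_{\sigma_{t-1}}),y_{\sigma_t}\big)=0 .
\]
Lemma~\ref{lem:seq} now gives (a).

\medskip\noindent
\emph{(c) implies (d).} Let $\Omega$ be the compact space of sequences $(\sigma_t)_{t\le\ell}$ in $\mathbb Z^+\cup\{\infty\}$ with $\sigma_{t+1}\ge\sigma_t+1$, where $\infty+1=\infty$. The function $\sum_tw_t\mathbf 1\{\sigma_t=r\}$ is continuous on $\Omega$, since only terms with $t\le r$ contribute. As the law of $\sigma$ ranges over the probability measures on $\Omega$, the right sides of Eq.~\eqref{eq:stretch} therefore form a compact convex set $\mathcal K\subset\mathbb R^{\mathbb Z^+}$, in the product topology.

If $w'\notin\mathcal K$, strict separation gives a finitely supported $f$ that violates (c). Hence Eq.~\eqref{eq:stretch} holds for some law on $\Omega$. Summing it over $r$ gives $\sum_tw_t\Prob(\sigma_t<\infty)=1$, so $\sigma$ is almost surely a schedule.

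\medskip\noindent
\emph{(b) implies (c).} Suppose that $f$ violates (c). We build a game in which the opponent announces dates. The first payoff measures the cost $f$ of a schedule. The second prevents the ruler from using a date before it has been announced.

By adding a constant, assume $f\ge0$. Choose $N$ such that $f$ is constant on $[N,\infty)$. Since $f$ is bounded, there is a finite $T\le\ell$ with
\begin{equation}\label{eq:gap}
m:=\min_\sigma\sum_{t\le T}w_tf(\sigma_t)>\sum_rw'_rf(r).
\end{equation}
The action sets are
\[
Y=\{0,\dots,N\},\qquad X=\big(\{1,\dots,T\}\times Y\big)\cup\{*\}.
\]
Put $\pi(x,y)=(t+1,y)$ if $x=(t,j)$, $t<T$ and $y\ge1$. Put $\pi(x,y)=*$ in all other cases. For a function $\Psi$ on $X$ with $\Psi(*)=0$, define
\[
u_\Psi(x,y)=\frac{\Psi(x)-\Psi(\pi(x,y))}{w_t}\quad\text{for }x=(t,j),\qquad u_\Psi(*,y)=0 .
\]
Under $c$, let the ruler play $x_1=(1,0)$ and $x_{t+1}=\pi(x_t,y_t)$. Then $x_t$ is either $*$ or has first coordinate $t$, and $x_{T+1}=*$. The sum $\sum_tw_tu_\Psi(x_t,y_t)$ telescopes, as in \cite{Akin,MH}. So this strategy pins every $u_\Psi$ at $\Psi(1,0)$.

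The payoffs are $u_1=u_J$ and $u_2=u_H$, where $J(*)=H(*)=0$,
\[
J(t,j)=\min_{j<\sigma_t<\dots<\sigma_T}\ \sum_{i=t}^Tw_if(\sigma_i),\qquad H(t,j)=M^j,
\]
and $M\ge1$ will be large. They are pinned at $(m,1)$ under $c$. Note that $u_1$ does not depend on $M$.

Suppose that $s'$ pins them at $(m,1)$ under $c'$. For $r\le N$, let $\varepsilon_r$ be the probability that $x_r=(t,j)$ with $j\ge r$, when the opponent has played $1,\dots,r-1$.

First let the opponent play $1,\dots,r-1,0,0,\dots$. Before round $r$ we have $u_2\ge-M^{r-1}/w_T$. From round $r$ on we have $u_2\ge0$. In round $r$ we have $u_2\ge M^r$ with probability at least $\varepsilon_r$. Hence $1\ge w'_r\varepsilon_rM^r-M^{r-1}/w_T$, which gives
\begin{equation}\label{eq:eps}
w'_r\varepsilon_r\le\frac{2}{Mw_T}.
\end{equation}

Next let the opponent play $y_r=\min(r,N)$. We claim that $u_1(x,y_r)\le f(r)$, except possibly when $r\le N$ and $x=(t,j)$ with $j\ge r$. There are three cases.
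\begin{itemize}
\item If $x=*$, then $u_1=0\le f(r)$.
\item If $x=(t,j)$ and $j<r\le N$, the choice $\sigma_t=r$ shows that $J(x)\le w_tf(r)+J(\pi(x,r))$.
\item If $x=(t,j)$ and $r>N$, then $J(x)\le f(N)\sum_{i=t}^Tw_i=w_tf(r)+J(\pi(x,N))$.
\end{itemize}
Together with Eq.~\eqref{eq:eps}, the claim yields
\[
m\le\sum_rw'_rf(r)+\frac{2N\|u_1\|_\infty}{Mw_T}.
\]
For large $M$ this contradicts Eq.~\eqref{eq:gap}, so (b) fails.
\end{proof}

For an explicit test, let $\psi:[0,1]\to[0,1]$ be the continuous function that is linear on each interval $[W_{t+1},W_t]$ and satisfies $\psi(W_t)=W_{t+1}$ and $\psi(0)=0$. For $t\le\ell$, its slope on $[W_{t+1},W_t]$ is $c(t)$.

\begin{theorem}[Explicit conditions]\label{thm:explicit}
Let $c,c'$ have finite expected length.
\begin{itemize}
\item[(i)] If $c\preceq c'$, then $W'_r\ge W_r$ for all $r$. In particular, $c\preceq c'\preceq c$ implies $p=p'$.
\item[(ii)] If $W'_{r+1}\ge\psi(W'_r)$ for all $r$, then $c\preceq c'$.
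\item[(iii)] If $c(t)$ is nonincreasing for $t\le\ell$, the condition in (ii) is also necessary.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $c\preceq c'$, and take $\sigma$ as in Eq.~\eqref{eq:stretch}. Put $\nu_r=1+\#\{t:\sigma_t<r\}$. Then
\[
W'_r=\E W_{\nu_r},\qquad \nu_r\le r,\qquad \nu_{r+1}\le\nu_r+1 .
\]
This gives (i). Under the hypothesis of (iii), $\psi$ is convex, and Jensen's inequality gives
\[
W'_{r+1}\ge\E W_{\nu_r+1}=\E\psi(W_{\nu_r})\ge\psi(W'_r).
\]

For (ii), let $U$ be uniform on $(0,1]$ and put $z_t=W_{t+1}+Uw_t$ for $t\le\ell$. Let $\sigma_t$ be the round $r$ with $W'_{r+1}<z_t\le W'_r$. If $\sigma_t=r$ and $t<\ell$, then $z_{t+1}=\psi(z_t)\le\psi(W'_r)\le W'_{r+1}$, so $\sigma_{t+1}>r$. Moreover, $\sum_tw_t\Prob(\sigma_t=r)$ is the length of $(W'_{r+1},W'_r]$, which is $w'_r$. Thus $c'$ is a stretching of $c$.
\end{proof}

\begin{example}[The two classical horizons]\label{ex:classical}
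For $F_T$ we have $\psi(z)=(z-1/T)^+$, and the test becomes $w'_r\le1/T$ for all $r$. For $G_\delta$ we have $\psi(z)=\delta z$. Therefore
\begin{align*}
F_T\preceq c'&\iff \mu'\ge T,\\
G_\delta\preceq c'&\iff \frac{W'_r}{w'_r}\ge\frac1{1-\delta}\quad\text{for all }r\le\ell' .
\end{align*}
Here $W'_r/w'_r$ is the expected number of rounds left at the start of round $r$. In particular, $G_\delta\preceq G_{\delta'}$ if and only if $\delta\le\delta'$. Also, among all horizons of expected length $T$, the fixed length gives the least control.
\end{example}

\begin{example}[A longer game can lose control]\label{ex:longer}
Let $c(1)=1/2$ and $c(2)=0$, so that $w=(2/3,1/3)$. The opponent has actions $C,D$, and the ruler has actions $O,C,D$. She plays $O$ in round one and copies the opponent's first action in round two. Writing $\bar v$ for weighted frequencies, she enforces
\[
\bar v(x=O)=\tfrac23,\qquad \bar v(x=C)=\tfrac12\,\bar v(x=O,\,y=C).
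\]
Now raise $c(1)$ to $1$, so that $w'=(1/2,1/2)$. The first relation forces her to play $O$ with positive probability in the last round. The opponent's last action then changes the right side of the second relation but not its left side. So the pair can no longer be enforced.
\end{example}

By Theorem~\ref{thm:single} and Example~\ref{ex:classical}, $F_T\preceq_2c'$ requires $\mu'\ge T$. For one relation at a time, much less is needed.

\begin{theorem}[Square-root law for one relation]\label{thm:sqrt}
For $T\ge1$ let
\[
a_T=\min_{k\in\{1,\dots,T\}}\Big(\frac1{k+1}+\frac k{2T}\Big).
\]
Then $\inf\{\mu':F_T\preceq_1c'\}=1/a_T$, which is asymptotic to $\sqrt{T/2}$ as $T\to\infty$.
\end{theorem}

\begin{proof}
\emph{A recursion.} We use a time-dependent analogue of the two-point description in \cite{DM}. Let $u$ be a vector that can be pinned under $F_T$. By Lemma~\ref{lem:seq}, applied to the last round, some mixed action makes $u(\xi,\cdot)$ constant. So for $L\ge0$ we can define
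\[
g^\pm(L)=\max\Big\{\min_y\,\big(\pm u(\xi,y)\big)\ :\ \max_yu(\xi,y)-\min_yu(\xi,y)\le L\Big\}.
\]
Both functions are concave and nondecreasing, and $g=g^++g^-$ is nonnegative.

Given positive weights $(b_1,\dots,b_n)$, call $z$ \emph{attainable} if some $\xi$ as in Lemma~\ref{lem:seq} makes the weighted sum of $u$ equal to $z$ for all sequences. For the empty list, only $0$ is attainable. Suppose that the attainable values for $(b_2,\dots,b_n)$ form an interval $[\alpha,\beta]$. Then $z$ is attainable for $(b_1,\dots,b_n)$ exactly when some mixed action satisfies $z-b_1u(\xi,y)\in[\alpha,\beta]$ for all $y$. This condition is convex in $(z,\xi)$, so the attainable values form the interval
\begin{equation}\label{eq:rec}
\big[\alpha-b_1g^-(L),\ \beta+b_1g^+(L)\big],\qquad L=(\beta-\alpha)/b_1 .
\end{equation}
Put $L_0=0$ and $L_{j+1}=L_j+g(L_j)$. Let $Z=L_j$ with $j$ uniform on $\{0,\dots,T-1\}$. By Eq.~\eqref{eq:rec}, the values at which $u$ can be pinned under $F_T$ form the interval $[-\E g^-(Z),\E g^+(Z)]$.

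\medskip\noindent
\emph{Lower bound.} Suppose that $F_T\preceq_1c'$, and put $a=w'_1=1/\mu'$. For $1\le k\le T$ and $\varepsilon>0$, let the ruler choose a row of
\[
u=\begin{pmatrix}0&0\\1&1\\1+\varepsilon&1+\varepsilon+k\end{pmatrix}.
\]
Here $g^-=0$ and $g^+(L)=1+\varepsilon\min(L/k,1)$, so $L_j\ge j$. Since $\sum_{j=0}^{T-1}(1-j/k)^+=(k+1)/2$, the value
\[
z=1+\varepsilon-\varepsilon\,\frac{k+1}{2T}
\]
can be pinned under $F_T$, and hence under $c'$. Take a strategy that does so under $c'$, and let $q$ be its probability of the third row in round one.

If the opponent always plays the first column, we get $z\le1+\varepsilon-a\varepsilon(1-q)$. Thus $a(1-q)\le(k+1)/(2T)$. If she switches to the second column in round one only, the contribution of that round rises by $aqk$. In both cases the later rounds contribute a number in $[0,(1-a)(1+\varepsilon)]$. Thus $aqk\le(1-a)(1+\varepsilon)$. Combining these bounds and letting $\varepsilon\to0$ gives
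\[
a\le\frac{k+1}{2T}+\frac{1-a}k,\qquad\text{that is,}\qquad a\le\frac1{k+1}+\frac k{2T}.
\]
Hence $\mu'\ge1/a_T$.

\medskip\noindent
\emph{Upper bound.} Note that $a_T\le1$. Fix $\theta\in(0,1)$ and put $a=\theta a_T$. Choose an integer $n\ge\max\{T/(1-\theta),1/a\}$, and put $b=(1-a)/n$. Since $b\le a$, there is a horizon $c'$ with weights $(a,b,\dots,b)$, where $b$ occurs $n$ times. It has $\mu'=1/a$. We show that $F_T\preceq_1c'$; letting $\theta\to1$ then finishes the proof.

Let $u$ be any vector that can be pinned under $F_T$. If $L_T=0$, it can be pinned at only one value. Repeating a mixed action with $u(\xi,\cdot)$ constant pins it at that value under every horizon.

Otherwise, rescale $u$ so that $L_T=T$. The increments $g(L_j)$ are nondecreasing, so $L_j\le j$ for $j\le T$ and $L_j\ge j$ for $j\ge T$. By Eq.~\eqref{eq:rec}, the values at which $u$ can be pinned under $c'$ form the interval $[-\E g^-(Z'),\E g^+(Z')]$. Here the law of $Z'$ puts mass $b$ on each of $L_0,\dots,L_{n-1}$, and mass $a$ on $bL_n/a\ge(1-a)/a$.

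On a finite subset of $[0,\infty)$, a concave nondecreasing function equals a constant minus a nonnegative combination of functions $(\kappa-\cdot)^+$ with $\kappa\ge0$. It therefore suffices to show that
\begin{equation}\label{eq:icv}
\E(\kappa-Z')^+\le\E(\kappa-Z)^+\qquad\text{for all }\kappa\ge0 .
\end{equation}
For $\kappa\ge T$ the right side has slope $1$ and the left side has slope at most $1$. So we may assume $\kappa\le T$. Put $D=\sum_{j=0}^{T-1}(\kappa-L_j)^+$. Then
\[
a_T(\kappa+1)-1\ \le\ \frac1T\sum_{j=0}^{T-1}(\kappa-j)^+\ \le\ \frac DT .
\]
The first inequality holds at the integers $0,\dots,T$ by the definition of $a_T$, and both of its sides are linear between them. It follows that $a(\kappa+1)-1\le\theta D/T$. Since $L_j\ge\kappa$ for $j\ge T$ and $b\le(1-\theta)/T$,
\[
\E(\kappa-Z')^+\le\big(a(\kappa+1)-1\big)^++bD\le\frac{\theta D}T+\frac{(1-\theta)D}T=\E(\kappa-Z)^+ .
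\]
This proves Eq.~\eqref{eq:icv}.
\end{proof}

\begin{example}[Six rounds on average against fifty]
We have $a_{50}=0.19$, so the proof applies with $a=1/6$ and $n=500$. The resulting game stops after one round with probability $0.99$, and otherwise lasts $501$ rounds. Its expected length is $6$. In every base game, it lets a single ruler enforce each relation that she can enforce in the $50$-round game. For pairs of relations, it does not even match the $7$-round game.
\end{example}

\section{COMPARISON FOR AN ALLIANCE}\label{sec:alliance}

The proof of Theorem~\ref{thm:single} averages mixed actions. An alliance cannot do so in general, because an average of product distributions need not be a product. In this section we find the order that results, and show that it cannot be tested with boundedly many relations. We close with the horizons of infinite expected length.

\begin{definition}[Branching]
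Let $\mu,\mu'<\infty$. Consider a forest on the rounds $r\le\ell'$ in which each parent is earlier than its children. Let $\gamma(r)$ be the generation of $r$, where roots have generation $1$. The horizon $c'$ is a \emph{branching} of $c$ if some such forest satisfies
\begin{equation}\label{eq:branch}
\sum_{r\text{ child of }j}w'_r=c(\gamma(j))\,w'_j\qquad\text{for all }j\le\ell' .
\end{equation}
\end{definition}

Each new round plays the part of exactly one old round, and its children respond to it. By Eq.~\eqref{eq:branch}, generation $t+1$ has $c(t)$ times the weight of generation $t$. The total weight is $1$, so generation $t$ has weight $w_t$.

\begin{theorem}[Comparison theorem for alliances]\label{thm:alliance}
For horizons of finite expected length, $c\preceq^Ac'$ if and only if $c'$ is a branching of $c$. Games with two allies and one outsider suffice for the necessity.
\end{theorem}

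\begin{proof}
\emph{Sufficiency.} Let $s$ be a strategy profile of the alliance. In round $r\le\ell'$, each ally applies her strategy in $s$ to the history formed by the ancestors of $r$. Call the resulting profile $s'$.

Draw a random path down the forest. Choose a root $\sigma_1=r$ with probability $w'_r/w_1$. Given $\sigma_t=j$ with $t<\ell$, choose a child $\sigma_{t+1}=r$ with probability $w'_r/(c(t)w'_j)$. By induction, $\Prob(\sigma_t=r)=w'_r/w_t$ whenever $\gamma(r)=t$. In particular, Eq.~\eqref{eq:stretch} holds.

Fix a strategy of the outsiders against $s'$, and fix a path $\sigma$. Let $h$ be the history formed by rounds $\sigma_1,\dots,\sigma_{t-1}$. Given the full history before round $\sigma_t$, the action $x_{\sigma_t}$ has law $s(h)$ and is independent of $y_{\sigma_t}$. The same is then true given $h$ alone. So $(x_{\sigma_t},y_{\sigma_t})_{t\le\ell}$ is distributed as a play of $s$ against some strategy of the merged outsider. For $\rho\in R_c(s)$ we obtain
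\[
\sum_{t\le\ell}w_t\,\E\rho(x_{\sigma_t},y_{\sigma_t})=0 .
\]
Averaging over $\sigma$ gives $\sum_rw'_r\E\rho(x_r,y_r)=0$. Hence $\rho\in R_{c'}(s')$.

\medskip\noindent
\emph{Necessity.} Fix a finite $N\le\ell'$. If $\ell$ is finite, put $T=\ell$. Otherwise choose $T>N$ so large that $W_{T+1}<w'_N$. This inequality then holds in both cases.

The outsider has actions $Y=\{0,\dots,N\}$. The actions of each of two allies are the words over $Y$ of length less than $T$, together with a symbol $*$. Under $c$, both allies play the word $y_1\cdots y_{t-1}$ in each round $t\le T$, and play $*$ afterwards.

Let $\bar v(h,y)$ be the weighted frequency with which the first ally plays $h$ and the outsider plays $y$. Put $\bar v(h)=\sum_y\bar v(h,y)$. The alliance enforces the following linear relations:
\begin{itemize}
\item[(R1)] the allies disagree with frequency $0$;
\item[(R2)] $\bar v(*)=W_{T+1}$;
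\item[(R3)] $\bar v(hy)=c(|h|+1)\,\bar v(h,y)$ for all $y\in Y$ and all words $h$ with $|h|+1<T$.
\end{itemize}
By assumption, some profile $s'$ enforces all of them under $c'$.

Two independent random actions agree almost surely only if they are the same pure action. So by (R1) and induction, against any fixed sequence of the outsider, the allies play a common deterministic action in every round $r\le\ell'$. Let $h_r$ be this action against the sequence
\[
y^*=(1,2,\dots,N,0,0,\dots).
\]
Let $r\le N$. Since $w'_r\ge w'_N>W_{T+1}$, relation (R2) shows that $h_r$ is a word.

We claim that all letters of $h_r$ lie in $\{1,\dots,r-1\}$. Suppose that it contains another letter $j$. Let the outsider play $1,\dots,r-1$ and then repeat a letter different from $j$. She never plays $j$, so (R3) gives $\bar v(h)=0$ for every word $h$ that contains $j$. But the allies still play $h_r$ in round $r$, so $\bar v(h_r)\ge w'_r>0$. This contradiction proves the claim.

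We now define a forest on $\{1,\dots,N\}$. If $h_r$ is empty, let $r$ be a root. Otherwise $h_r=hj$ for a word $h$ and a letter $1\le j<r$, and we let $j$ be the parent of $r$. Against $y^*$ we have $\bar v(hj)>0$, so $\bar v(h,j)>0$ by (R3). The letter $j$ is played only in round $j$, so $h=h_j$. Therefore $\gamma(r)=|h_r|+1$, and the children of $j$ are exactly the rounds $r\le N$ with $h_r=h_jj$.

If $\gamma(j)<T$, then (R3) against $y^*$ gives $\bar v(h_jj)=c(\gamma(j))w'_j$. The rounds after $N$ contribute at most $W'_{N+1}$ to the left side. Hence
\begin{equation}\label{eq:approx}
0\le c(\gamma(j))\,w'_j-\sum_{r\text{ child of }j}w'_r\le W'_{N+1}.
\end{equation}
If $\gamma(j)=T$, then $T\le N$, so $T=\ell$. In this case $j$ has no children and $c(T)=0$, so Eq.~\eqref{eq:approx} holds again.

If $\ell'$ is finite, the choice $N=\ell'$ gives Eq.~\eqref{eq:branch}. Otherwise let $N\to\infty$. Each round is a root or has one of finitely many possible parents, so along a subsequence this choice stabilizes for every round. For the limit forest and any $K\ge j$, Eq.~\eqref{eq:approx} gives
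\[
0\le c(\gamma(j))\,w'_j-\sum_{r\le K,\ r\text{ child of }j}w'_r\le W'_{K+1}.
\]
Letting $K\to\infty$ proves Eq.~\eqref{eq:branch}.
\end{proof}

\begin{corollary}[The classical horizons for alliances]\label{cor:power}
We have $F_T\preceq^AF_{T'}$ if and only if $T$ divides $T'$. For $\delta,\delta'\in(0,1)$, we have $G_\delta\preceq^AG_{\delta'}$ if and only if $\delta=(\delta')^k$ for some positive integer $k$.
\end{corollary}

\begin{proof}
For fixed lengths, Eq.~\eqref{eq:branch} says that the forest is a union of chains of length $T$.

If $\delta=(\delta')^k$, let $j+k$ be the only child of $j$. This is Ellison's interleaving \cite{Ellison}. Conversely, suppose that Eq.~\eqref{eq:branch} holds, so that $\sum_{r\text{ child of }j}(\delta')^{r-j}=\delta$ for all $j$. Then every round $j$ has a child. If its first child is $j+k$, then $\delta\le(\delta')^k/(1-\delta')$. Thus $k\le K$ for a constant $K$.

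Different rounds have different first children. So for each $n$, at least $n$ of the rounds $1,\dots,n+K$ are first children. Hence at most $K$ rounds in all are not first children. Some round therefore has exactly one child, and its equation reads $\delta=(\delta')^k$.
\end{proof}

The next proof combines self-generation \cite{APS} with the method of \cite{Sorin,FM} for replacing a lottery by a sequence of actions.

\begin{corollary}[No bounded test for alliances]\label{cor:nobound}
For every $d\ge1$ there are horizons of finite expected length such that $c\preceq^A_dc'$ holds and $c\preceq^Ac'$ fails.
\end{corollary}

\begin{proof}
Choose $\delta,\delta'\in(0,1)$ such that $\theta:=(1-\delta')/(1-\delta)\le1/(d+1)$ and $\delta$ is not an integer power of $\delta'$. By Corollary~\ref{cor:power}, it suffices to show that $G_\delta\preceq_d^AG_{\delta'}$.

Let $\brho=(\rho_1,\dots,\rho_d)$ consist of vectors from one ruling space under $G_\delta$. Let $V\subset\mathbb R^d$ be the set of points at which the alliance can pin $\brho$ under $G_\delta$. It is bounded and contains $0$.

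For $e\in V$, take a profile that pins $\brho$ at $e$, and let $\xi_e$ be its first product action. After any first round $(x,y)$ with $\xi_e(x)>0$, the continuation profile must also pin $\brho$. Otherwise two strategies of the outsiders that start with $y$ and differ only after $(x,y)$ would give different totals. Hence
\[
e-(1-\delta)\brho(\xi_e,y)\in\delta\conv V\qquad\text{for all }y .
\]
By Carath\'eodory's theorem, each $z\in\conv V$ lies in $\theta e+(1-\theta)\conv V$ for some $e\in V$. Since $\theta\delta+1-\theta=\delta'$, we get
\[
z-(1-\delta')\brho(\xi_e,y)\in\delta'\conv V\qquad\text{for all }y .
\]
Starting from $z_1=0$, the alliance can thus choose product actions $\xi_r$ and points $z_r\in\conv V$, as functions of $y_1,\dots,y_{r-1}$, with $z_r=(1-\delta')\brho(\xi_r,y_r)+\delta'z_{r+1}$. This telescopes, and pins $\brho$ at $0$ under $G_{\delta'}$.
\end{proof}

The remaining horizons are handled by Blackwell's approachability argument \cite{B56}.

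\begin{theorem}[Infinite expected length]\label{thm:infinite}
If $\mu'=\infty$, then $c\preceq^Ac'$, and hence $c\preceq c'$, for every horizon $c$. If $\mu=\infty$ and $\mu'<\infty$, then even $c\preceq_1c'$ fails.
\end{theorem}

\begin{proof}
Let $\mu'=\infty$. For each $\rho\in R_c(s)$ there is a product action $\xi$ with $\max_y\rho(\xi,y)\le0$. Otherwise, by compactness, this maximum would be at least some $\varepsilon>0$ for all product actions, and the outsiders could secure $\varepsilon$ in every round.

Let $\brho$ list a basis of $R_c(s)$, and put $S_0=0$. In round $r$ the rulers play such an action $\xi_r$ for the ruling vector $\langle S_{r-1},\brho\rangle$, and then put $S_r=S_{r-1}+p'(r)\brho(\xi_r,y_r)$. Since $p'(r)\le1$, we have $|S_r|^2\le|S_{r-1}|^2+Bp'(r)$ for a constant $B$. So $|S_n|/\sum_{r\le n}p'(r)\to0$ uniformly, and every basis vector is a ruling vector under $c'$.

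For the second statement, let both players have actions $C,D$, and put $\rho=\mathbf 1\{x=C\}-\mathbf 1\{y=C\}$. Under tit-for-tat, summation by parts bounds $\sum_{t\le n}p(t)\rho(x_t,y_t)$ uniformly in $n$. So $\rho$ is a ruling vector when $\mu=\infty$, as in \cite{Tan}. When $\mu'<\infty$, an opponent who always plays $D$ forces $x_1=D$, and one who always plays $C$ forces $x_1=C$. So no strategy has $\rho$ as a ruling vector; for constant $c'$ this is noted in \cite{DM}.
\end{proof}

\section{DISCUSSION AND CONCLUSIONS}\label{sec:disc}

We have compared horizons by the ruling spaces that they allow in all finite games. Among horizons of finite expected length, the order is stretching for a single ruler and branching for alliances. In each case the only way to preserve all control is to simulate the old game inside the new one. The ruling spaces determine the distribution of the length of the game when its mean is finite, while they do not distinguish between horizons of infinite mean.

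The two orders behave differently. A single ruler never loses from a larger constant continuation probability, and pairs of relations reveal her whole order. An alliance can lose control when a constant continuation probability rises, and the number of relations needed to reveal such a loss is unbounded.

Some questions remain. We have not characterized $\preceq_1$ for general pairs of horizons. Theorem~\ref{thm:sqrt} shows that it differs from $\preceq$, and settles only the expected length needed to match a fixed length. Our test games have many actions, so a fixed class of games, such as prisoner's dilemmas, may rank more pairs of horizons. Finally, the simulating strategies can use long memory, and a bound on memory may lead to a different comparison.

\end{document}
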